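# LOWER COMPLEXITY BOUNDS FOR METHODS BUILT FROM NEWTON PROXIMAL EXTRAGRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton proximal extragradient (NPE) method of Monteiro and Svaiter has pointwise rate $\mathcal O(1/k)$ and ergodic rate $\mathcal O(1/k^{3/2})$, while the optimal rate of second-order methods for monotone inclusions is now known to be $1/k^{5/2}$. We determine how much of this gap can be closed with NPE steps, that is, proximal Newton steps which are linearized at their proximal center and accepted by a relative error test. If only the stepsizes, the relaxation parameters, and the output rule are changed, and the iterates stay in a prescribed ball, then neither rate can be improved, even in dimension three. If the centers may be chosen freely, then the best dimension-free rate of a deterministic method is $1/k^2$ under both criteria, provided that rejected trial steps reveal only their length and the size of their error. A parameter-free anchored NPE method attains this rate. We also halve the leading term in the cost of the NPE stepsize search and show that no deterministic black-box search does better.

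**Key words.** lower complexity bounds, extragradient, maximal monotone operator, proximal point, Newton methods, anchoring, line search

**AMS subject classifications.** 90C60, 90C53, 47H05, 47J20, 65K10

## 1. Introduction.

Smooth variational inequalities and saddle point problems lead to inclusions $0\in T(x):=F(x)+H(x)$, where $H$ is maximal monotone and $F$ is monotone with an $L$-Lipschitz derivative. The NPE method of Monteiro and Svaiter [9] solves them within the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter [15]. At a center $x$, it linearizes $F$, solves the resulting proximal subproblem, and obtains a point $y$ and a residual $v$ which pass a relative error test. We call this an *NPE step*. The next center is $x-\lambda v$, where $\lambda$ is the stepsize.

Let $d_0$ be the distance from the initial point to the solution set. It is proved in [9] that after $k$ steps the best residual is $\mathcal O(Ld_0^2/k)$, and that a weaker, ergodic residual is $\mathcal O(Ld_0^2/k^{3/2})$. Each stepsize is found by a search of doubly logarithmic cost.

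Lower bounds of order $k^{-3/2}$ for gap functions were given in [1, 8] for restricted classes of methods, but this rate is not optimal in general. Chen et al. obtained the rate $k^{-2}$, up to logarithms, by applying the NPE method to regularized operators inside a Halpern iteration (see the account in [7, section 1]). The optimal rate $k^{-5/2}$ was then attained in [7, 16, 17], in the first two papers up to logarithms. Lower bounds for unrestricted methods appear in [7, 16].

These faster methods change the step itself. For instance, the method of [7] keeps the relative error test but linearizes $F$ away from the proximal center. No such change is needed in convex minimization, where the accelerated scheme of [10] only moves the centers and reaches the optimal exponent [3].

This paper asks how far one can go for monotone inclusions without changing the step. The answer is as follows.

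| Freedom given to the method | Pointwise rate | Ergodic-type rate |
|---|---|---|
| Stepsizes, relaxation, output rule; iterates in a prescribed ball (Theorem 3.2 and [9]) | $k^{-1}$ | $k^{-3/2}$ |
| Arbitrary centers; deterministic, in the model of section 4.1 (Theorems 4.3 and 4.6) | $k^{-2}$ | $k^{-2}$ |
| Arbitrary use of Jacobians [7, 16, 17] (upper bounds; the first is known to be optimal) | $k^{-5/2}$ | $k^{-5/2}$ |

The first two rows are tight. In the second row, the method receives the vectors produced by accepted steps, but only the lengths and error sizes of rejected ones. This is all that the stepsize rules of [9] use. Thus, in contrast with convex minimization, no deterministic outer scheme of this kind turns NPE steps into an optimal method.

Our lower bounds do not tie the stepsize to a known value of $L$. Every stepsize which passes the test is allowed, however large. Affine examples are therefore useless, since on them every stepsize passes. We start from two classical affine examples, a planar rotation (cf. [4]) and a shift (cf. [6, 12], which treat a single fixed resolvent or nonexpansive map). To each we attach one nonlinear coordinate which makes the test fail for all long steps.

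Section 2 recalls the NPE step and describes this construction. Section 3 treats arbitrary stepsize and output rules. Section 4 treats arbitrary centers. Section 5 determines the leading term in the cost of the stepsize search.

**Notation.** The symbol $\mathbb E$ stands for a finite dimensional real inner product space. The linearization of $F$ at $x$ is $F_x(y):=F(x)+F'(x)(y-x)$. The letter $c$ denotes positive absolute constants.

## 2. NPE steps and a basic construction.

This section has two subsections. The first fixes the terminology and recalls what we need from [9]. The second gives the construction used in sections 3 and 4.

### 2.1. NPE steps and admissible stepsizes.

For a monotone operator $T$ and $\varepsilon\ge0$, the enlargement $T^\varepsilon(y)$ consists of all $v$ such that $\langle v-\tilde v,y-\tilde y\rangle\ge-\varepsilon$ whenever $\tilde v\in T(\tilde y)$.

In the setting of [9], $H$ and $T=F+H$ are maximal monotone, $T^{-1}(0)\neq\emptyset$, and $F$ is monotone with $L$-Lipschitz derivative on a closed convex set containing $\operatorname{Dom}H$. The parameters $\hat\sigma\ge0$ and $0<\sigma_\ell<\sigma_u$ satisfy $\sigma:=\hat\sigma+\sigma_u<1$ and $\sigma_\ell(1+\hat\sigma)<\sigma_u(1-\hat\sigma)$. By [9, Lemma 3.4 and section 4], an NPE step at a center $x$ either finds a solution or returns $(\lambda,y,v,\varepsilon)$ with

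$$
v\in F(y)+H^\varepsilon(y)\subseteq T^\varepsilon(y),\qquad \|\lambda v+y-x\|^2+2\lambda\varepsilon\le\sigma^2\|y-x\|^2, \tag{1}
$$

$$
2\sigma_\ell/L\le\lambda\|y-x\|\le2\sigma_u/L. \tag{2}
$$

For the lower bounds of sections 3 and 4, we take $H=0$, let $F$ be defined on all of $\mathbb E$, and solve the subproblems exactly. An exact solution is a legitimate answer for every $\hat\sigma$. The step then produces the *Newton point*

$$
y=y_F(\lambda,x):=x-\lambda\,(I+\lambda F'(x))^{-1}F(x),
$$

together with $v=F(y)$ and $\varepsilon=0$. Note that $\lambda v+y-x=\lambda[F(y)-F_x(y)]$.

**Definition 2.1.** *Let $M\ge1$. A stepsize $\lambda>0$ is $M$-admissible at $x$ if $y=y_F(\lambda,x)$ satisfies*

$$
\lambda\|F(y)-F_x(y)\|\le M\|y-x\|. \tag{3}
$$

Every stepsize which passes the test in (1) is $1$-admissible, whether or not (2) holds. This includes the stepsizes of the adaptive variant in [9, section 5]. Larger values of $M$ allow the test to be violated.

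Let $\mathcal F(L,D)$ be the class of pairs $(F,x_0)$ such that $F:\mathbb E\to\mathbb E$ is strongly monotone (with no prescribed modulus), $F'$ is $L$-Lipschitz, and the zero $x^*$ of $F$ satisfies $\|x_0-x^*\|\le D$. We measure accuracy by $\|F(y)\|$ and by the ergodic-type residual

$$
\mathcal E_F(y):=\inf\{\|v\|+\varepsilon/D:\ \varepsilon\ge0,\ v\in F^\varepsilon(y)\}\le\|F(y)\|.
$$

Theorem 3.5 of [9] bounds the first quantity by $\mathcal O(LD^2/k)$ at the best iterate. Theorem 3.6 of [9] bounds the second by $\mathcal O(LD^2/k^{3/2})$ at the ergodic mean.

Replacing $F$ by $c_1F(\cdot/c_2)$, with $c_1,c_2>0$, rescales stepsizes and Newton points and preserves (3). It also preserves the ratios of both residuals to $LD^2$. It therefore suffices to construct examples in which $L$ and $D$ are absolute constants.

### 2.2. A coordinate which rejects long steps.

Write $\mathbb E=\mathbb U\times\mathbb R$ and $x=(t,z)$. For $r\ge1$, let

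$$
g_r(x):=\begin{cases}\|x\|^2/2,&\|x\|\le r+1,\\ (r+1)\|x\|-(r+1)^2/2,&\text{otherwise.}\end{cases}
$$

This function is convex, and its gradient is bounded and $1$-Lipschitz.

**Lemma 2.2.** *Let $G:\mathbb E\to\mathbb U$ have an $L_G$-Lipschitz derivative. Assume that $\partial_zG$ is bounded and that, for some $\nu>0$, $\langle\partial_tG(x)u,u\rangle\ge\nu\|u\|^2$ for all $x,u$. Let $\chi:\mathbb E\to\mathbb R$ have a $\frac12$-Lipschitz gradient of norm at most $\frac18$. Define*

$$
F(x):=\big(G(x),\ Kz+g_r(x)+\chi(x)\big).
$$

*Then $F'$ is $(L_G+3/2)$-Lipschitz, and the following statements hold for all sufficiently large $K$:*

(a) *$\langle F(\tilde x)-F(x),\tilde x-x\rangle\ge\frac\nu2\|\tilde t-t\|^2+\frac K2(\tilde z-z)^2$ for all $x,\tilde x$;*

(b) *if $\|x\|\le r$ and $\lambda$ is $M$-admissible at $x$, then $\lambda\min\{\|y_F(\lambda,x)-x\|,1\}\le4M$.*

*Proof.* The Lipschitz bound is immediate. Let $B$ bound both $\|\partial_zG\|$ and $\|\nabla(g_r+\chi)\|$. For $h=(u,\zeta)$,

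$$
\langle F'(x)h,h\rangle\ge\nu\|u\|^2-2B\|u\||\zeta|+(K-B)\zeta^2\ge\frac\nu2\|u\|^2+\Big(K-B-\frac{2B^2}{\nu}\Big)\zeta^2.
$$

Integration along a segment gives (a).

For (b), let $y=y_F(\lambda,x)$ and $h=y-x$. The quantity $g_r(x+h)-g_r(x)-\langle\nabla g_r(x),h\rangle$ equals $\|h\|^2/2$ if $\|h\|\le1$. By convexity, it is at least $\|h\|/2$ otherwise. The corresponding quantity for $\chi$ has absolute value at most $\frac14\min\{\|h\|^2,\|h\|\}$. Hence the last coordinate of $F(y)-F_x(y)$ is at least $\frac14\|h\|\min\{\|h\|,1\}$, and (b) follows from (3). ∎

## 3. Arbitrary stepsizes and output rules.

In this section we study the iteration

$$
y_i=y_F(\lambda_i,x_{i-1}),\qquad x_i=x_{i-1}-\eta_iF(y_i),\qquad i=1,\dots,k, \tag{4}
$$

where $\lambda_i>0$ and $\eta_i\in\mathbb R$. The NPE method takes $\eta_i=\lambda_i$. Other choices give its relaxed and projection variants.

Fix $k,M,r\ge1$, identify $\mathbb U=\mathbb R^2$ with $\mathbb C$, and set

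$$
s:=\frac1{30\sqrt k},\qquad \omega:=\frac{s^2}{M},\qquad\mu:=s\omega,\qquad\alpha:=\mu+\mathrm i\,\omega .
$$

For a small absolute constant $\kappa\in(0,1/8]$, there is a smooth function $\chi:\mathbb C\to[0,\kappa]$ which equals $\kappa$ for $|t|\le1/8$, vanishes for $|t|\ge1/4$, and satisfies the gradient bounds of Lemma 2.2. Define $x_0:=(1,0)$ and

$$
G_\pm(t):=\alpha t\pm\mu\chi(t),\qquad F_\pm(t,z):=\big(G_\pm(t),\ Kz+g_r(t,z)\pm\chi(t)\big).
$$

Let $F_0:=(F_++F_-)/2$. The three maps coincide on the open set $O:=\{(t,z):|t|>1/4\}$.

Lemma 2.2 applies to each of them with $\nu=7\mu/8$, and their derivatives are $2$-Lipschitz. Their zeros satisfy $|t^*|\le\kappa$ and $K|z^*|\le(r+1)(\kappa+|z^*|)+\kappa$. For large $K$, each of the three maps thus forms with $x_0$ a pair in $\mathcal F(2,2)$.

**Lemma 3.1.** *Let $F$ be one of these maps, let $x=(t,z)$ with $|t|\ge1/2$, and let $y=(t_y,z_y)=y_F(\lambda,x)$. Then:*

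(a) *$t_y=t/(1+\lambda\alpha)$ and $\|y-x\|\ge\lambda\omega/(2+2\lambda\omega)$;*

(b) *if $\|x\|\le r$ and $\lambda$ is $M$-admissible at $x$, then $\lambda\omega\le4s$;*

(c) *if $\lambda\omega\le4s$, then $y\in O$, $\|F(y)\|\ge\omega/4$, and for every real $\eta$ the first component $t^+$ of $x-\eta F(y)$ satisfies $|t^+|^2\ge(1-81s^2)|t|^2$.*

*Proof.* Near $x$, the first component of $F$ is $\alpha t$. This gives the formula for $t_y$. Moreover, $|t_y-t|\ge|t|\lambda|\alpha|/(1+\lambda|\alpha|)$ and $|\alpha|\ge\omega$, which proves (a).

Under the assumptions of (b), part (a) and Lemma 2.2(b) yield

$$
(\lambda\omega)^2/(1+\lambda\omega)\le8M\omega=8s^2<1/2.
$$

Hence $\lambda\omega<1$, and then $(\lambda\omega)^2\le16s^2$.

For (c), note that $|\alpha|^2\le2\omega^2$. Thus $|t_y|\ge|t|/(1+8s)>1/4$, and the first component of $F(y)$ is $\alpha t_y$. This gives the first two claims. Next, $t^+=(1-\eta\xi)t$, where $\xi=\alpha/(1+\lambda\alpha)$ is a positive multiple of $\mu+\lambda|\alpha|^2+\mathrm i\omega$. Therefore

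$$
0\le\operatorname{Re}\xi/|\xi|\le s+2\lambda\omega\le9s.
$$

Since $\min_{\eta\in\mathbb R}|1-\eta\xi|^2=1-(\operatorname{Re}\xi/|\xi|)^2$, the last claim follows. ∎

**Theorem 3.2.** *Let $k,M,R\ge1$ and $L,D>0$. There exist pairs $(F_\pm,x_0)\in\mathcal F(L,D)$ in $\mathbb R^3$, and an open set $O$ on which $F_+=F_-$, with the following properties.*

(a) *Suppose that (4) is run on either map, that each $\lambda_i$ is $M$-admissible at $x_{i-1}$, and that $\|x_{i-1}-x_0\|\le RD$ for all $i\le k$. Then all $x_i$ and $y_i$ lie in $O$, the two maps have the same $M$-admissible stepsizes at each $x_{i-1}$, and*

$$
\min_{i\le k}\|F_\pm(y_i)\|\ge\frac{cLD^2}{Mk}.
$$

(b) *Every $\hat y\in\mathbb R^3$ satisfies*

$$
\max_\pm\|F_\pm(\hat y)\|\ge\frac{cLD^2}{Mk},\qquad \max_\pm\mathcal E_{F_\pm}(\hat y)\ge\frac{cLD^2}{Mk^{3/2}}.
$$

*Proof.* By scaling, assume that $L=D=2$, and use the maps above with $r=2R+1$. Lemma 3.1 and induction show that the first component of $x_i$ satisfies $|t_i|^2\ge1-81is^2\ge1/4$, that $y_i\in O$, and that $\|F_\pm(y_i)\|\ge\omega/4$.

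The two maps have the same Newton points at $x_{i-1}$. If a stepsize is $M$-admissible for one map, its Newton point lies in $O$, so it is $M$-admissible for the other. This proves (a).

Now let $\hat y=(t,z)$. Either $|t|\ge1/8$ or $\chi(t)=\kappa$. Taking half-sums and half-differences of the two maps, we get

$$
\max_\pm\|F_\pm(\hat y)\|\ge\max\{\omega|t|,\chi(t)\}\ge\kappa\omega,\qquad
\max_\pm|G_\pm(t)|\ge\max\{\omega|t|,\mu\chi(t)\}\ge\kappa\mu .
$$

The first inequality is the first claim of (b).

Choose a sign for which $|G_\pm(t)|\ge\kappa\mu$, and drop it from the notation. Let $v=(v_t,v_z)\in F^\varepsilon(\hat y)$. Testing this inclusion at $(t-u,z)$ gives

$$
\langle G(t)-v_t,u\rangle\le\varepsilon+\langle G(t)-G(t-u),u\rangle\le\varepsilon+2\mu|u|^2\qquad\forall u\in\mathbb C.
$$

With $u=(G(t)-v_t)/(4\mu)$, this becomes $|G(t)-v_t|^2\le8\mu\varepsilon$. Hence $\|v\|\ge\kappa\mu/2$ or $\varepsilon\ge\kappa^2\mu/32$. Since $\mu=s^3/M$, the second claim follows. ∎

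Three comments are in order. First, part (a) holds even if the parameters are chosen with full knowledge of $F$. The boundedness assumption holds with $R=2$ whenever the distance to the solution does not increase, as in the NPE method.

Second, suppose that a method as in (a) knows $F$ on all of $O$ and is told which trial stepsizes are admissible. It still behaves identically on the two maps. By (b), no averaging, extrapolation, or other output rule improves the worst-case order of either bound in [9].

Third, the last paragraph of section 4 of [9] asserts an iteration bound with exponent $2/3$ for finding a small $v\in F(y)+H^\varepsilon(y)$. When $H=0$, this inclusion means $v=F(y)$, and Theorem 3.2 shows that exponent $1$ is needed. That assertion must therefore be read with $v\in T^\varepsilon(y)$, which is what [9, Theorem 3.6] provides.

The pointwise bound persists if the error test is discarded, as long as the iterates never move away from the solution.

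**Proposition 3.3.** *For all $k\ge1$ and $L,D>0$, there is $(F,x_0)\in\mathcal F(L,D)$ in $\mathbb R^3$ with the following property. If (4) is run with any $\lambda_i>0$ and $\eta_i\in\mathbb R$ for which $\|x_i-x^*\|$ is nonincreasing, then $\min_{i\le k}\|F(y_i)\|\ge cLD^2/k$.*

*Proof.* Use $F_0$ with $M=r=1$ and $K\ge1+4/s$. Then $x^*=0$, $\omega=s^2$, and all iterates lie in the unit ball. We claim that a step from $x=(t,z)$ with $|t|\ge1/2$ has $\|F_0(y)\|\ge s^2/4$ and decreases $|t|^2$ by at most $672s^2$. Since $672ks^2<3/4$, the proposition follows by induction.

If $\lambda\omega\le4s$, the claim follows from Lemma 3.1(c). Otherwise, let $h=y-x$. Lemma 3.1(a) gives $\|h\|\ge s>4/\lambda$. The last row of the Newton equation is

$$
(\lambda^{-1}+K+z)z_y=\lambda^{-1}z+z^2-\|x\|^2/2-\langle t,t_y-t\rangle,
$$

so $|z_y|\le4/(K-1)\le s$. Thus $\|y\|\le2$ and $|z|\le2\|h\|$. The components of $v=F_0(y)$ consequently satisfy

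$$
v_z=\frac{z-z_y}{\lambda}+\frac{\|h\|^2}2\ge\frac{\|h\|^2}4\ge\frac{s^2}4,\qquad
|\langle v_t,t\rangle|\le\mu|t_y|^2+|v_t|\,\|h\|\le3s^2\|h\|.
$$

It follows that $|\langle v,x\rangle|\le14v_z\|h\|$. The inequality $\|x-\eta v\|\le\|x\|$ then forces

$$
|\eta|\le2|\langle v,x\rangle|/\|v\|^2\le112/\|h\|.
$$

The decrease of $|t|^2$ is at most $2|\eta|\,|\langle v_t,t\rangle|\le672s^2$. ∎

## 4. Arbitrary centers.

We now let the method choose its centers freely. Subsection 4.1 proves a lower bound of order $k^{-2}$, and subsection 4.2 presents a method which attains it.

### 4.1. The lower bound.

An *$M$-admissible method* is a deterministic algorithm which is given $x_0$, $L$, $D$, and $k$, and which learns about $F$ only through calls of two kinds.

- **Newton call.** The method submits a center $x$. For every $\lambda>0$, it is told the numbers $\|y-x\|$ and $\|F(y)-F_x(y)\|$, where $y=y_F(\lambda,x)$. It then selects an $M$-admissible $\lambda$ and receives $y$ and $F(y)$.
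- **Evaluation call.** The method submits $x$ and $w$ and receives $F_x(w)$. This provides values of $F$ and Jacobian-vector products.

After $k$ calls, the method outputs a point $\hat y$. Its memory and computation are unrestricted, and the submitted points need not lie in any span or bounded set. The entire stepsize search is included in one call.

The difficulty is that the method picks its stepsizes adaptively, so one example must resist all the resulting rational approximations. Set

$$
n:=8(k+1),\qquad\gamma:=1-1/n.
$$

Let $S$ be the shift on $\mathbb R^n$, given by $Se_l=e_{l+1}$ for $0\le l<n-1$ and $Se_{n-1}=0$. Let $t^*$ be the unit vector in the direction $(1,\gamma,\dots,\gamma^{n-1})$, so that $(I-\gamma S)t^*$ is a multiple of $e_0$. A *rational space of order $j$* is a subspace

$$
V=\Big\{p(S)\prod_{i=1}^j(I-q_iS)^{-1}e_0:\ \deg p<j\Big\},\qquad q_1,\dots,q_j\in[0,1/6].
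$$

If $V'$ is obtained from $V$ by appending one more number $q\in[0,1/6]$, then

$$
V\subseteq V',\qquad(I-qS)^{-1}V\subseteq V',\qquad S(I-qS)^{-1}V\subseteq V'. \tag{5}
$$

**Lemma 4.1.** *Every rational space $V$ of order $j\le k+1$ satisfies $\operatorname{dist}(t^*,V)>1/4$.*

*Proof.* Let $m=n/4$ and define

$$
\psi_i(\zeta):=\frac{(\zeta-q_i)(1+\zeta)}{2(1-q_i)},\qquad \psi(\zeta):=(1+\zeta+\dots+\zeta^{m-1})\prod_{i=1}^j\psi_i(\zeta).
$$

Since $\deg\psi<n$, we may identify $\psi$ with its coefficient vector in $\mathbb R^n$.

An element of $V$ consists of the first $n$ Taylor coefficients of a function $f=p/\prod_i(1-q_i\zeta)$ with $\deg p<j$. For $l\ge0$ with $l+j<n$, its inner product with $\zeta^l\prod_i(\zeta-q_i)$ is the coefficient of $\zeta^{l+j}$ in $f\prod_i(1-q_i\zeta)=p$, which is zero. As $\psi$ is a combination of such polynomials, $\psi\perp V$.

For $|\zeta|=1$ and $\varrho=|1-\zeta|^2$, we have

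$$
|\psi_i(\zeta)|^2=\Big(1+\frac{q_i\varrho}{(1-q_i)^2}\Big)\Big(1-\frac\varrho4\Big)\le1,
$$

because $q_i/(1-q_i)^2\le1/4$. Parseval's identity then gives $\|\psi\|\le\sqrt m$.

On the other hand, $\psi_i(\gamma)\ge1-2/n$. Hence $\psi(\gamma)\ge m(1-m/n)(1-2j/n)\ge9m/16$, and

$$
\operatorname{dist}(t^*,V)\ge\frac{\langle\psi,t^*\rangle}{\|\psi\|}\ge\frac{\psi(\gamma)}{\sqrt{nm}}\ge\frac9{32}.\qquad∎
$$

We next define the example. Let $\mathbb U=\mathbb R^n\times\mathbb R^{n'}$ with $n'\ge2k+1$, and extend $S$ and $t^*$ by zero on the second factor. Put

$$
a:=\frac1{40000\,Mn},\qquad\mu:=\frac an,\qquad A:=a(I-\gamma S),\qquad b:=At^*.
$$

Then $\langle Au,u\rangle\ge\mu\|u\|^2$ for all $u$. Fix a smooth function $\vartheta$ which vanishes on $[0,2]$, equals $1$ on $[3,\infty)$, and satisfies $0\le\vartheta'\le2$. For $x=(t,z)\in\mathbb U\times\mathbb R$, define

$$
G(x):=At-b+5a\,\vartheta(\|x\|)\,t,\qquad \hat F(x):=\big(G(x),\ Kz+g_3(x)-1/2\big).
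$$

Lemma 2.2 applies with $\nu=\mu$ and $\chi\equiv-1/2$. We take $K$ large enough for that lemma and at least $50/\mu$. The Lipschitz constant of $\hat F'$ is bounded by an absolute constant, and the zero of $\hat F$ is the unit vector $x^*=(t^*,0)$. The term containing $\vartheta$ takes care of distant centers, where Lemma 2.2(b) is not available.

**Lemma 4.2.** *Let $V$ be a rational space of order $j\le k$, and let $N$ be a subspace of $\mathbb R^{n'}$. Suppose that the points submitted in a call to $\hat F$ lie in $V\times N\times\mathbb R$. Then the vectors returned lie in $V'\times N\times\mathbb R$ for some rational space $V'\supseteq V$ of order $j+1$.*

*Proof.* For $x=(t,z)$ and $w=(t_w,z_w)$, the first component of $\hat F_x(w)$ has the form

$$
At_w-b+5a\,\vartheta(\|x\|)\,t_w+\xi t\qquad\text{for some }\xi\in\mathbb R. \tag{6}
$$

Since $b\in V\times\{0\}$, evaluation calls are covered by (5) with $q=0$.

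Consider a Newton call which returns $y=(t_y,z_y)$, and put $\delta:=\lambda^{-1}+5a\vartheta(\|x\|)$. By (6), the vector $(\delta I+A)t_y$ is a linear combination of $b$ and $t$. Moreover,

$$
\delta I+A=(\delta+a)(I-qS),\qquad q=\frac{a\gamma}{\delta+a}.
$$

If $\delta\ge5a$, then $q\le1/6$, and (5) gives the conclusion for both $y$ and $\hat F(y)$.

It remains to exclude the case $\delta<5a$. In this case $\|x\|\le3$ and $\lambda>1/(5a)>4M$. By Lemma 2.2(b), $h=y-x$ satisfies $\|h\|\le20Ma\le1/20$. Lemma 4.1 then gives

$$
\Delta:=\|t_y-t^*\|\ge1/5.
$$

The derivative of $x\mapsto\vartheta(\|x\|)t$ has norm at most $7$, so $\|G(y)-G_x(y)\|\le70a\|h\|$. The Newton equation gives $\|G_x(y)\|\le\|h\|/\lambda\le5a\|h\|$. Using also (3), we obtain

$$
\|G(y)\|\le1500Ma^2=\tfrac3{80}\mu,\qquad\|\hat F(y)\|\le(1+M)\|h\|/\lambda\le1.
$$

Lemma 2.2(a), applied to $y$ and $x^*$, now yields

$$
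\frac\mu2\Delta^2\le\frac3{80}\mu\Delta+|z_y|-\frac K2z_y^2\le\frac3{80}\mu\Delta+\frac\mu{100}.
$$

This is impossible for $\Delta\ge1/5$. ∎

The proof of the next theorem fixes the coordinates only as the method runs, following the resisting oracle technique of [11].

**Theorem 4.3.** *Let $k,M\ge1$, $L,D>0$, and $\dim\mathbb E\ge10(k+1)$. For every $x_0\in\mathbb E$ and every $M$-admissible method, there is a map $F$ with $(F,x_0)\in\mathcal F(L,D)$ such that the output after $k$ calls satisfies*

$$
\|F(\hat y)\|\ge\mathcal E_F(\hat y)\ge\frac{cLD^2}{Mk^2}.
$$

*Proof.* By translation and scaling, assume that $x_0=0$, that $D=1$, and that $L$ is the absolute constant above. Choose $n'$ so that $\dim\mathbb E=n+n'+1$. We construct an orthogonal map $Q:\mathbb E\to\mathbb U\times\mathbb R$ and take $F=Q^{-1}\circ\hat F\circ Q$.

Before call $j$, the map $Q$ is defined on a subspace of $\mathbb E$, which it maps isometrically onto $V\times N\times\mathbb R$. Here $V$ is a rational space of order $j$. Initially, $V=\mathbb Re_0$ and $N=\{0\}$.

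If a submitted point lies outside the domain of $Q$, consider its component orthogonal to that domain. We map this component to a vector of the same length in $\mathbb R^{n'}$ which is orthogonal to $N$, and enlarge $N$ accordingly. We then carry out the call for $\hat F$ at the image points.

By Lemma 4.2, the resulting vectors lie in $V'\times N\times\mathbb R$. We extend $Q$ isometrically so that this space is its range, and return their preimages. The output $\hat y$ is treated as one more submitted point. There are at most $2k+1$ such points, so $\mathbb R^{n'}$ is large enough.

Finally, extend $Q$ to all of $\mathbb E$. Newton points commute with orthogonal changes of coordinates. Hence all answers, including the numbers reported for rejected stepsizes, are the true answers for $F$.

Let $x^*$ now denote the zero of $F$. By Lemma 4.1, $\Delta:=\|\hat y-x^*\|>1/4$. Let $v\in F^\varepsilon(\hat y)$ and $w=(\hat y+x^*)/2$. As $F$ is $(\mu/2)$-strongly monotone,

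$$
\tfrac12\|v\|\Delta+\varepsilon\ge\langle F(w),\hat y-w\rangle=\langle F(w),w-x^*\rangle\ge\mu\Delta^2/8.
$$

Therefore $\|v\|+\varepsilon\ge\mu/128$. Since $\mu=1/(40000Mn^2)$ and $n\le16k$, the theorem follows. ∎

We add two observations. First, $M$ may depend on $k$. Thus a deterministic method of this kind can reach the rate $k^{-5/2}$ only by using Newton points which violate the error test by a factor of order at least $\sqrt k$.

Second, the bound does not depend on hiding the Jacobian of the smooth part. Move the affine monotone map $(t,z)\mapsto((A-\frac\mu2I)t-b,\,0)$ from $\hat F$ into $H$. This changes neither the Newton points nor the errors. For large $K$, the remaining smooth part is monotone by Lemma 2.2, and it commutes with all orthogonal maps which fix the $z$-axis pointwise. That axis is chosen before the first call. Hence the bound also holds for inclusions whose smooth part is known completely, when $H$ is affine and is accessed only through the calls.

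### 4.2. An anchored NPE method.

We return to the general setting of [9] described in section 2.1. The following method changes only the update of the center.

**Anchored NPE Method:**

(0) Let $x_0\in\mathbb E$ and $\hat\sigma,\sigma_\ell,\sigma_u$ be as in section 2.1, and set $k=1$.

(1) Perform an NPE step at $x_{k-1}$. If it finds a solution, **stop**. Otherwise, denote its result by $(\lambda_k,y_k,v_k,\varepsilon_k)$.

(2) If $k=1$, set $\mu_0=3/(2\lambda_1)$. Compute $\mu_k>0$ and $x_k$ from

$$
\mu_k+\frac{\lambda_k\mu_k^2}2=\mu_{k-1},\qquad x_k=\frac{x_{k-1}-\lambda_kv_k+\lambda_k\mu_kx_0}{1+\lambda_k\mu_k}. \tag{7}
$$

(3) Increase $k$ by one and return to step 1.

**end**

The method needs neither a target accuracy nor an estimate of $d_0$. For equations with exact subproblem solutions, it is a $1$-admissible method. Anchoring goes back to Halpern [5], and regularized HPE methods were studied in [2]. The point here is that the NPE step is applied to $T$ itself, so its error may be a fixed fraction of the whole step.

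In the analysis, we assume that the method does not stop and translate the origin to $x_0$. Let $x^*$ be a solution with $\|x^*\|=d_0$. We compare $\{x_k\}$ with an exact sequence which uses the same parameters. Set $w_0=0$, and use the maximal monotonicity of $T$ to define $w_k$ and $g_k\in T(w_k)$ by

$$
(1+\lambda_k\mu_k)w_k+\lambda_kg_k=w_{k-1}.
$$

Put $p_k:=(w_{k-1}-w_k)/\lambda_k=g_k+\mu_kw_k$. The next lemma adapts an argument of Sabach and Shtern [13] to variable stepsizes.

**Lemma 4.4.** *For every $k\ge1$, $\|w_k\|\le2d_0$ and $\|p_k\|\le2d_0\mu_k$.*

*Proof.* The point $w_k$ is obtained by applying a resolvent of $T$ to a convex combination of $w_{k-1}$ and $0$. By induction, $\|w_k-x^*\|\le d_0$, which gives the first bound. The second holds for $k=1$ because $\mu_1=1/\lambda_1$.

For $k\ge2$, monotonicity gives $\langle g_{k-1}-g_k,p_k\rangle\ge0$, where

$$
g_{k-1}-g_k=p_{k-1}-(\mu_{k-1}-\mu_k)w_{k-1}-(1+\lambda_k\mu_k)p_k.
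$$

By the induction hypothesis and (7),

$$
(1+\lambda_k\mu_k)\|p_k\|\le2d_0\mu_{k-1}+2d_0(\mu_{k-1}-\mu_k)=2d_0\mu_k(1+\lambda_k\mu_k).\qquad∎
$$

**Lemma 4.5.** *Let $\beta=1-\sigma^2$. For every $j\ge1$,*

$$
\sum_{i=1}^j\frac{\|y_i-x_{i-1}\|^2}{\mu_{i-1}^2}\le\frac{72d_0^2}{\beta^2}\sum_{i=1}^j\Big(\frac{\lambda_i\mu_i}{\mu_{i-1}}\Big)^2.
$$

*Proof.* Let $X_i=x_i-w_i$, $Y=y_i-w_i$, and $h=y_i-x_{i-1}$. Put

$$
X':=(1+\lambda_i\mu_i)X_i=X_{i-1}-\lambda_i(v_i-g_i).
$$

Expanding the squares, we find

$$
\|X'\|^2=\|X_{i-1}\|^2-2\lambda_i\langle v_i-g_i,Y\rangle+\|Y-X'\|^2-\|Y-X_{i-1}\|^2.
$$

Here $\langle v_i-g_i,Y\rangle\ge-\varepsilon_i$, and

$$
Y-X_{i-1}=h+\lambda_ip_i,\qquad Y-X'=(h+\lambda_iv_i)+\lambda_i\mu_iw_i.
$$

By Lemma 4.4, both $\lambda_ip_i$ and $\lambda_i\mu_iw_i$ have norm at most $\delta:=2d_0\lambda_i\mu_i$. Using (1), we obtain

$$
\|X'\|^2-\|X_{i-1}\|^2\le-\beta\|h\|^2+4\delta\|h\|+\delta^2\le-\frac\beta2\|h\|^2+\frac{9\delta^2}\beta .
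$$

By (7), $\|X'\|/\mu_{i-1}\ge\|X_i\|/\mu_i$. Divide the last display by $\mu_{i-1}^2$, sum over $i$, and use $X_0=0$. ∎

**Theorem 4.6.** *Let $C=4000/[(1-\sigma^2)\sigma_\ell]$. If the anchored NPE method performs $k$ iterations without stopping, then there is an index $i\le k$ such that*

$$
v_i\in F(y_i)+H^{\varepsilon_i}(y_i),\qquad\|v_i\|\le\frac{4C^2Ld_0^2}{k^2},\qquad\varepsilon_i\le\frac{2C^3Ld_0^3}{k^3}.
$$

*Proof.* Let $\bar\lambda=\max_{i\le k}\lambda_i$ and $B_i=1/\mu_i$. By (7),

$$
B_i-B_{i-1}=\frac{\lambda_i\mu_i}{2\mu_{i-1}}\le\frac{\bar\lambda}2.
$$

Since $B_1=\lambda_1$, this gives $B_k\le k\bar\lambda$. Put $\theta_i=\lambda_i\mu_{i-1}$. Lemma 4.5 and (2) imply that

$$
\sum_{i=1}^j\theta_i^{-2}\le\Gamma B_j\quad\text{for } j\le k,\qquad\text{where }\ \Gamma:=\frac{36L^2d_0^2\bar\lambda}{\beta^2\sigma_\ell^2}. \tag{8}
$$

We prove by induction that $\Gamma B_j\ge j^3/C_0$ for $j\le k$, where $C_0=27\cdot126^2$. For $j=1$, this follows from (8) and $\theta_1=3/2$. Let $j\ge2$ and $l=\lceil j/2\rceil$. If $B_j\ge8B_l$, the induction hypothesis suffices.

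Otherwise, let $\rho_i=B_i/B_{i-1}\ge1$. By (7), $\theta_i=2\rho_i(\rho_i-1)\le2(\rho_i^2-1)$, and so

$$
\sum_{i=l+1}^j\theta_i\le2\Big(\prod_{i=l+1}^j\rho_i^2-1\Big)\le126.
$$

Jensen's inequality and (8) give $\Gamma B_j\ge(j-l)^3/126^2\ge j^3/C_0$. This completes the induction.

Taking $j=k$ and using $B_k\le k\bar\lambda$, we get

$$
\bar\lambda\ge\frac{\beta\sigma_\ell k}{6\sqrt{C_0}\,Ld_0}\ge\frac k{CLd_0}.
$$

Choose $i$ with $\lambda_i=\bar\lambda$. By (1) and (2), $\|v_i\|\le4/(L\bar\lambda^2)$ and $\varepsilon_i\le2/(L^2\bar\lambda^3)$, and the result follows. ∎

## 5. The search for the stepsize.

This section concerns the search problem of [9, section 4]. One is given a maximal monotone operator $A$, a point $x$ with $0\notin A(x)$, and positive numbers $\alpha_\pm$ with $(1+\hat\sigma)\alpha_-<(1-\hat\sigma)\alpha_+$. For any $\lambda>0$, a black-box returns $(y,u,\varepsilon)$ with $u\in A^\varepsilon(y)$ and $\|\lambda u+y-x\|^2+2\lambda\varepsilon\le\hat\sigma^2\|y-x\|^2$. The search ends when an answer satisfies $\lambda\|y-x\|\in[\alpha_-,\alpha_+]$.

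Let $\varphi(\lambda):=\lambda\|(I+\lambda A)^{-1}x-x\|$. By Lemmas 4.1, 4.3, and 4.4 of [9], all difference quotients of $\xi\mapsto\ln\varphi(e^\xi)$ lie in $[1,2]$, and

$$
(1-\hat\sigma)\lambda\|y-x\|\le\varphi(\lambda)\le(1+\hat\sigma)\lambda\|y-x\|. \tag{9}
$$

If the first call uses $\lambda^0$ and returns $y^0$, define

$$
\tau:=\max\Big\{\frac{\alpha_+}{\lambda^0\|y^0-x\|},\ \frac{\lambda^0\|y^0-x\|}{\alpha_-}\Big\}.
$$

The bisection of [9, Lemma 4.7] makes at most $\log_2\ln\tau+\mathcal O(1)$ further calls as $\tau\to\infty$. Here and below, $\mathcal O(1)$ depends only on $\hat\sigma$ and $\alpha_+/\alpha_-$. The next proof uses the envelope idea of Sikorski and Woźniakowski [14] for scalar contractions.

**Theorem 5.1.** *Let $\tau>\max\{e,\alpha_+/\alpha_-\}$.*

(a) *There is a search which makes at most $\frac12\log_2\ln\tau+\mathcal O(1)$ further calls.*

(b) *For every deterministic search, there is an instance in $\mathbb R$, with an exact black-box and this value of $\tau$, on which it makes at least $\frac12\log_2[\ln\tau/\ln(\alpha_+/\alpha_-)]$ further calls.*

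*Proof.* (a) Let $\xi^*$ solve $\varphi(e^{\xi^*})=\alpha_-$, and put $\delta=-\ln(1-\hat\sigma)$. A call at $\lambda=e^\xi$ yields the number $Y=\ln(\lambda\|y-x\|/\alpha_-)$. By (9) and the slope bounds, $\xi^*$ is within $\delta$ of the segment with endpoints $\xi-Y$ and $\xi-Y/2$. The first call therefore confines $\xi^*$ to an interval of length at most $\frac12\ln\tau+2\delta$.

Given such an interval, of length $\ell$, make a call at its midpoint and intersect the two intervals. The new length is at most

$$
\min\{|Y|,\ell/2\}-|Y|/2+2\delta\le\ell/4+2\delta.
$$

After $\lceil\log_4\ln\tau\rceil$ calls, the length is at most $1+5\delta$. Now start the procedure of [9] from any point of this interval. Its value of $\tau$ is $\mathcal O(1)$, so it ends after $\mathcal O(1)$ calls.

(b) Let $f:\mathbb R\to\mathbb R$ have all its difference quotients in $[1,2]$, and set $\phi(\lambda)=\sqrt{\alpha_-\alpha_+}\,e^{f(\ln\lambda)}$. Both coordinates of $(\phi(\lambda)/\lambda,\,-\phi(\lambda)/\lambda^2)$ are nondecreasing in $\lambda$. These pairs thus lie in the graph of a maximal monotone operator on $\mathbb R$, whose function $\varphi$ at $x=0$ equals $\phi$. A call at $e^\xi$ reveals only $f(\xi)$. It ends the search exactly when $|f(\xi)|\le W/2$, where $W=\ln(\alpha_+/\alpha_-)$.

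We construct $f$ in response to the calls $e^{\xi_0},e^{\xi_1},\dots$. Let $R_i=4^{-i}(\ln\tau-W/2)$ and $m_0=\xi_0$. Set $s_i=1$ if $\xi_i\le m_i$, and $s_i=-1$ otherwise. Define

$$
f(m_i)=-s_iR_i,\qquad m_{i+1}=m_i+\tfrac34s_iR_i.
$$

Do this for all $i$ with $R_i>W/2$. Interpolate linearly between these knots, and extend with slope $1$ beyond them. The intervals $I_i=[m_i-R_i,m_i+R_i]$ are nested, and $I_{i+1}$ has endpoints $m_i+s_iR_i/2$ and $m_i+s_iR_i$.

To check the slopes, let $i<j$ and assume by symmetry that $s_i=1$. Since $I_j\subseteq I_{i+1}$,

$$
m_j+s_jR_j\le m_i+R_i,\qquad m_j+s_jR_j/2\ge m_i+R_i/2.
$$

These inequalities say that $m_j-m_i\le f(m_j)-f(m_i)\le2(m_j-m_i)$.

The knot $m_i$ separates $\xi_i$ from all later knots. Hence $f(\xi_i)$ is already determined at call $i$, and the construction is consistent. Since $f$ is increasing, $|f(\xi_i)|\ge R_i$. The first call gives the prescribed $\tau$, and call $i$ fails whenever $R_i>W/2$. The number of further calls is therefore at least $\log_4(2R_0/W)\ge\log_4(\ln\tau/W)$. ∎

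## 6. Final remark.

Theorem 4.3 concerns deterministic methods, and it improves on the general lower bound $k^{-5/2}$ only when $M=o(\sqrt k)$. We do not know whether it extends to randomized methods without loss. We also do not know whether Newton steps linearized at their centers can attain the rate $k^{-5/2}$ when the error test is abandoned altogether.
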